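# A counting proof of tight penalty coefficients for the max k-cut problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The max $k$-cut problem becomes an unconstrained binary problem once its assignment constraints are penalized. For unweighted graphs and $k\ge2$, Fakhimi, Validi, Hicks, Terlaky, and Zuluaga showed that a penalty coefficient of $\lfloor d(v)/k\rfloor$ at each vertex $v$ of degree $d(v)$ is enough to repair any binary point without loss of objective value. We prove this theorem in four sentences, by one count of the uncut edges that covers the quadratic and higher-order formulations together. The two loops of the repair algorithm are taken in the order used in the original proof; in the printed order the statement is false. A one-line identity gives the companion theorem for the reduced formulation. Finally, we extend the count to real edge weights and prove two conjectures of Harkness et al. on penalty coefficients.

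**Keywords:** max $k$-cut problem; QUBO formulation; penalty coefficients; greedy algorithm

## 1 Introduction

Many quantum optimization methods take a quadratic unconstrained binary optimization (QUBO) problem as input. Constraints must then be replaced by penalties, and small penalty coefficients are preferred (Quintero et al., 2021).

Let $G=(V,E)$ be a simple graph with $n$ vertices and $m$ edges. Let $k\ge2$ and $P:=\{1,\dots,k\}$. The max $k$-cut problem asks for an assignment of the vertices to partitions $j\in P$ that separates the endpoints of as many edges as possible. Carlson and Nemhauser (1966) gave the following binary quadratic optimization (BQO) formulation.

$$
\text{(BQO)}\qquad \max_{x\in\{0,1\}^{n\times k}}\ g(x):=|E|-\sum_{\{u,v\}\in E}\sum_{j\in P}x_{uj}x_{vj}\quad\text{s.t.}\quad\sum_{j\in P}x_{vj}=1,\ \ \forall v\in V. \tag{1}
$$

For a penalty vector $w\in\mathbb R^n_+$, Fakhimi et al. (2021) study a QUBO formulation and a higher-order (HUBO) formulation. These maximize the following functions over all of $\{0,1\}^{n\times k}$.

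$$
\text{(QUBO)}\qquad q(x):=g(x)-\sum_{v\in V}w_v\Big(\sum_{j\in P}x_{vj}-1\Big)^2, \tag{2}
$$

$$
\text{(HUBO)}\qquad h(x):=g(x)-\sum_{v\in V}w_v\prod_{j\in P}(1-x_{vj}). \tag{3}
$$

Their central result is the penalty theorem (their Theorem 3 for $q$, and Theorem 4 for $h$). It says that if $w_v\ge\lfloor d(v)/k\rfloor$ for every vertex $v$, then a greedy algorithm turns any binary point into a feasible point that is at least as good.

**Our contributions.** In Section 3.1, we prove the penalty theorem for both formulations by one count. The proof retains the floor and applies to every binary point and every choice made by the algorithm. We take the algorithm's loops in the order of the original proof, which is necessary (Remark 1). In Section 3.2, we obtain the coefficient $d(v)$ for the reduced formulation (their Theorem 5) from one identity. In Section 4, we allow real edge weights and prove Conjectures 1 and 2 of Harkness et al. (2025). No proof below relies on a cited result.

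## 2 Background

The two proofs of a penalty theorem known to us change one vertex at a time. Fakhimi et al. (2021) split the objective into an edge part and a penalty part. They track both parts through two kinds of repair step, one for a vertex in several partitions and one for a vertex in none. They leave the HUBO case as an analogous argument. Harkness et al. (2025) treat weighted graphs with the same two steps, arranged as two proofs by contradiction at an optimal point.

We compare only the input with the output. This removes the intermediate points, the calculation of objective differences, and the induction over repair steps with its invariant. The QUBO case then follows from the HUBO case because $q\le h$. The difference is not only one of presentation: at the weighted coefficients of Section 4, repairing one vertex at a time can get stuck (Example 2), whereas the count still works.

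The ingredients are classical. The repair algorithm is that of Fakhimi et al. (2021), and their proof uses the same pigeonhole bound $\lfloor d(v)/k\rfloor$. That bound also appears in the graph decompositions of Lovász (1966); see Halldórsson and Lau (1997). Charging an edge to its later endpoint is the usual analysis of the greedy algorithm of Sahni and Gonzalez (1976). In Section 4, all vertices choose by a common ordering of the partitions, an idea we take from min-wise hashing (Broder, 1997).

## 3 Unconstrained Binary Optimization Formulations

In this section, we prove the penalty theorems for unweighted graphs.

**Notations.** For a binary point $\hat x$, let $S_v:=\{j\mid \hat x_{vj}=1\}$ and $s_v:=|S_v|$. Let $U:=\{v\in V\mid S_v=\varnothing\}$ be the set of unassigned vertices. We identify a map $c:V\to P$ with the feasible point $\bar x$ that encodes it, and we call an edge $\{u,v\}$ *uncut* if $c(u)=c(v)$. Thus $g(\bar x)=q(\bar x)=h(\bar x)$ is $|E|$ minus the number of uncut edges.

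### 3.1 QUBO and HUBO formulations

In this notation, definitions (2) and (3) give

$$
q(\hat x)\ \le\ h(\hat x)=|E|-\sum_{\{u,v\}\in E}|S_u\cap S_v|-\sum_{v\in U}w_v. \tag{4}
$$

Here, the inequality holds because both formulations penalize a vertex $v\in U$ by $w_v$, and only $q$ penalizes other vertices. Algorithm 1 performs the repair in time $\mathcal O(kn+m)$. Vertex orders and tie-breaking are arbitrary.

---

**Algorithm 1** Repair of a binary point

**Require:** $(G,\hat x,k)$

1. **for** every vertex $v\notin U$, place $v$ in any partition $c(v)\in S_v$
2. **for** every vertex $v\in U$ in turn, place $v$ in a partition $c(v)$ that holds the fewest of its already placed neighbors
3. **return** the point $\bar x$ that encodes $c$

---

**Theorem 1** (cf. Fakhimi et al. (2021), Theorems 3 and 4)**.** *Suppose $w_v\ge\lfloor d(v)/k\rfloor$ for every $v\in V$. For every $\hat x\in\{0,1\}^{n\times k}$, Algorithm 1 returns a feasible point $\bar x$ of formulation (1) with $q(\bar x)\ge q(\hat x)$ and $h(\bar x)\ge h(\hat x)$.*

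*Proof.* Charge every uncut edge that meets $U$ to its later-placed endpoint, which lies in $U$. A vertex $v\in U$ joins the partition, out of $k$, that holds the fewest of its placed neighbors, so it is charged at most $\lfloor d(v)/k\rfloor\le w_v$ edges. Every other uncut edge $\{u,v\}$ has $c(u)=c(v)\in S_u\cap S_v$. Hence

$$
\#\{\text{uncut edges}\}\ \le\ \sum_{\{u,v\}\in E}|S_u\cap S_v|+\sum_{v\in U}w_v,
$$

which by (4) says that $q(\bar x)=h(\bar x)\ge h(\hat x)\ge q(\hat x)$. □

**Corollary 1.** *Under the hypothesis of Theorem 1, Algorithm 1 turns any maximizer of $q$ or $h$ into a maximum $k$-cut of the same value. If $w_v>\lfloor d(v)/k\rfloor$ for every $v\in V$, then every maximizer of $q$ is already a maximum $k$-cut.*

*Proof.* The first claim follows from Theorem 1 because $g=q=h$ on feasible points. For the second, suppose $\hat x$ is infeasible. Lowering each $w_v$ to $\lfloor d(v)/k\rfloor$ strictly raises $q(\hat x)$, and by Theorem 1 the raised value is still at most $g(\bar x)$. So $\hat x$ is not a maximizer. □

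The next example shows that the coefficient is tight for every $k$ and every degree.

**Example 1.** Let $v$ be a vertex of the complete graph $K_{d+1}$. In a maximum $k$-cut, some partition has at least $\lfloor d/k\rfloor+1$ vertices, and by symmetry we may assume that it contains $v$. Setting the row of $v$ to zero raises both $q$ and $h$ by at least $\lfloor d/k\rfloor-w_v$. So if $w_v<\lfloor d/k\rfloor$, both formulations overestimate the maximum $k$-cut, whatever the other coefficients are.

**Remark 1.** The proof of Fakhimi et al. (2021) treats the two kinds of vertices in the order of Algorithm 1. Their printed Algorithm 2 handles $U$ first, counting a neighbor once in each partition that it occupies. In that order the statement is false. Take $k=4$, $w=0$, and the star with three leaves. Leave the center unassigned, and give the leaves the sets $\{1,2,3\}$, $\{1,2,3\}$, and $\{4\}$. Then $q(\hat x)=h(\hat x)=3$. The center sees the counts $2,2,2,1$ and must join partition 4, so the output has value 2.

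### 3.2 Reduced QUBO formulation

The reduced formulation (R-QUBO) has variables $\hat x\in\{0,1\}^{n\times(k-1)}$, and a zero row stands for partition $k$. A point is feasible if $s_v\le1$ for every $v\in V$. The objective is

$$
\bar q(\hat x):=\sum_{\{u,v\}\in E}(1-r_{uv})-\sum_{v\in V}w_v\binom{s_v}{2},\qquad r_{uv}:=|S_u\cap S_v|+(1-s_u)(1-s_v). \tag{5}
$$

At a feasible point, $\bar q$ is the number of cut edges. To repair $\hat x$, choose any $c(v)\in S_v$ if $S_v\neq\varnothing$, and set $c(v)=k$ otherwise. Let $e_{uv}$ be one if $\{u,v\}$ is uncut and zero otherwise.

**Theorem 2** (cf. Fakhimi et al. (2021), Theorem 5)**.** *Suppose $w_v\ge d(v)$ for every $v\in V$. For every binary $\hat x$, the repaired point $\bar x$ satisfies $\bar q(\bar x)\ge\bar q(\hat x)$.*

*Proof.* For every edge $\{u,v\}$, we have

$$
r_{uv}+\binom{s_u}{2}+\binom{s_v}{2}=|S_u\cap S_v|+\frac{(s_u+s_v-1)(s_u+s_v-2)}{2}\ \ge\ e_{uv}. \tag{6}
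$$

Here, the equality follows by expansion. The inequality holds because both summands in the middle expression are nonnegative, and an uncut edge has either $S_u\cap S_v\ne\varnothing$ or $s_u=s_v=0$. Summing (6) over $E$ and using $d(v)\le w_v$ gives the claim. □

**Remark 2.** The other two theorems of Fakhimi et al. (2021) concern fractional points $x\ge0$ with unit row sums, and standard arguments suffice for them. Place each vertex $v$ independently in partition $j$ with probability $x_{vj}$. Then $z_{uv}:=\sum_jx_{uj}x_{vj}$ is the probability that two distinct vertices $u$ and $v$ share a partition. So $z$ satisfies every linear inequality that is valid for all partitions. These include $0\le z\le1$, $z_{uv}+z_{vt}\le1+z_{ut}$, and $\sum_{\{u,v\}\subseteq Q}z_{uv}\ge1$ for $|Q|=k+1$, which gives their Theorem 1. Their Theorem 2 says that replacing each row in turn by a best unit vector never lowers $g$. As in their proof, this holds because $g$ is affine in each row.

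## 4 Weighted Formulations

Now give each edge a weight $a_{uv}\in\mathbb R$, and multiply its term $1-|S_u\cap S_v|$ in $q$, or $1-r_{uv}$ in $\bar q$, by $a_{uv}$. Let $d_v^+$ and $d_v^-$ be the sums of $|a_{uv}|$ over the positive and the negative edges at $v$, respectively.

Harkness et al. (2025) prove that every optimal solution is a maximum $k$-cut if $w_v>\max\{d_v^+/k,\,3d_v^-/2\}$ for all $v$ in the QUBO formulation, or $w_v>d_v^++2d_v^-$ for all $v$ in the R-QUBO formulation. (Their $d_v^-$ is the negative of ours.) They conjecture that $3/2$ can be replaced by $1/2$, and $2$ by $1$.

In the weighted version of Algorithm 1, line 2 chooses a partition that minimizes the total weight of the edges from $v$ to the vertices already in it.

**Theorem 3.** *Suppose $w_v\ge\max\{d_v^+/k,\ d_v^-/2\}$ for every $v\in V$. For a binary $\hat x$, run the weighted Algorithm 1 twice, with $c(v)=\min S_v$ and with $c(v)=\max S_v$ on line 1. The better output $\bar x$ satisfies $q(\bar x)\ge q(\hat x)$. For integer weights, $d_v^+/k$ may be replaced by $\lfloor d_v^+/k\rfloor$.*

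*Proof.* Let $e_{uv}\in\{0,\frac12,1\}$ be the fraction of the two runs in which $\{u,v\}$ is uncut. Charge the uncut edges that meet $U$ as in Theorem 1. In each run, the weight charged to $v\in U$ is the least of $k$ numbers whose sum is at most $d_v^+$, and these numbers are integers if the weights are. So this weight is at most $w_v$.

Now consider an edge with $u,v\notin U$. If $S_u$ and $S_v$ have different minima, then $\min(S_u\cup S_v)$ lies in the symmetric difference $S_u\triangle S_v$. The same holds for maxima, and when both differ these are two distinct elements. Thus $2(1-e_{uv})\le|S_u\triangle S_v|=s_u+s_v-2|S_u\cap S_v|$. Also, $e_{uv}>0$ implies $S_u\cap S_v\neq\varnothing$. Hence

$$
0\ \le\ |S_u\cap S_v|-e_{uv}\ \le\ \frac{s_u-1}{2}+\frac{s_v-1}{2}. \tag{7}
$$

Summing over the edges, we obtain

$$
\begin{aligned}
\sum_{\{u,v\}\in E}a_{uv}\big(e_{uv}-|S_u\cap S_v|\big)
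&\le\sum_{v\in U}w_v+\sum_{v\notin U}\frac{d_v^-}{2}(s_v-1) &&\text{(8a)}\\
&\le\sum_{v\in V}w_v(s_v-1)^2. &&\text{(8b)}
\end{aligned}
$$

Here, inequality (8a) uses the charging bound on edges that meet $U$, for which $S_u\cap S_v=\varnothing$. On the remaining edges, it uses the lower bound in (7) for positive weights and the upper bound for negative weights. Inequality (8b) holds because $d_v^-/2\le w_v$ and $0\le s_v-1\le(s_v-1)^2$ for $v\notin U$. Therefore the average value of the two outputs is at least $q(\hat x)$. □

**Theorem 4.** *Suppose $w_v\ge d_v^++d_v^-$ for every $v\in V$. For a binary $\hat x$, the repair of Section 3.2 with the choice $c(v)=\min S_v$ gives a point $\bar x$ with $\bar q(\bar x)\ge\bar q(\hat x)$.*

*Proof.* Let $e_{uv}$ be as in Section 3.2. For every edge, we have

$$
\binom{s_u}{2}+\binom{s_v}{2}-r_{uv}+1=\frac{(s_u-s_v)^2+|S_u\triangle S_v|}{2}\ \ge\ 1-e_{uv}. \tag{9}
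$$

Here, the equality follows by expansion and shows that the fraction is an integer. This integer is nonnegative, and it is positive for a cut edge because $c(u)\ne c(v)$ forces $S_u\ne S_v$. By (6) and (9), we have $|r_{uv}-e_{uv}|\le\binom{s_u}{2}+\binom{s_v}{2}$. Hence

$$
\bar q(\bar x)-\bar q(\hat x)=\sum_{\{u,v\}\in E}a_{uv}(r_{uv}-e_{uv})+\sum_{v\in V}w_v\binom{s_v}{2}\ \ge\ \sum_{v\in V}(w_v-d_v^+-d_v^-)\binom{s_v}{2}\ \ge\ 0.\qquad\square
$$

**Corollary 2** (Conjectures 1 and 2 of Harkness et al. (2025))**.** *If $w_v>\max\{d_v^+/k,\,d_v^-/2\}$ for every $v\in V$, then every maximizer of $q$ is a maximum-weight $k$-cut. If $w_v>d_v^++d_v^-$ for every $v\in V$, then the same holds for $\bar q$.*

*Proof.* Lowering the coefficients to their thresholds strictly raises the value of an infeasible point. By Theorem 3 or 4, the raised value is still at most the weight of some $k$-cut. So every maximizer is feasible, and on feasible points the objective is the weight of the cut. □

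Finally, we show that Theorem 3 cannot be proved by repairing one vertex at a time without loss.

**Example 2.** Take a single edge $\{u,v\}$ of weight $-1$ with $w_u=w_v=3/4$, which satisfies the hypothesis of Theorem 3. The infeasible point with $S_u=S_v=\{1,2\}$ has value $-1/2$. Enlarging one of the two sets only adds penalty, and any other change to one set gives a value of at most $-3/4$. So every change at a single vertex strictly lowers $q$. Algorithm 1, with either rule of Theorem 3, returns a point of value $0$.

## 5 Conclusion

The penalty theorem for the QUBO and HUBO formulations follows from one count: each uncut edge is paid for by a quadratic term of the input or by the penalty of an unassigned endpoint. Comparing input and output edge by edge also gives the coefficient for the reduced formulation, as well as the two conjectured bounds for real edge weights.
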